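# Lexicographic Optimization with Dynamically Weighted Gradients: One Logarithm per Priority Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems often come with several losses ranked by priority. Dynamic barrier gradient descent (Gong, Liu and Liu, 2021) and many related methods step along a linear combination of the current gradients, and differ only in how they choose the weights. We determine the best dimension-free rate of such methods for $m$ smooth losses, each of which is a well-conditioned convex quadratic on the solution set of the preceding ones. For fixed $m$, the worst-case number of steps to accuracy $\epsilon$ is $\Theta(\log^m(1/\epsilon))$. The lower bound allows arbitrary real weights, chosen with full knowledge of the problem. The hard losses are non-convex away from those solution sets. They can be made convex if the weights on all but the first loss are at most $\epsilon^{-1/(20m)}$ in magnitude. A method that stores auxiliary vectors solves the same hard problems with $O(\log(1/\epsilon))$ gradient evaluations.

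## 1 Introduction

In lexicographic optimization, a secondary loss $f$ is minimized over the minimizers of a main loss $g$. A fixed combination $f+\lambda g$ generally misses the solution. Gong, Liu and Liu (2021) therefore follow the direction $\nabla f+\lambda_t\nabla g$, with $\lambda_t$ set by feedback from the current point. Their Section 7 extends the rule to several constraints, with one coefficient for each. Their guarantees are in continuous time, where a diverging coefficient puts no restriction on the step size.

How fast could this approach be in discrete time, with the best feedback rule and the best step sizes? How does the answer change when more priority levels are added?

We answer both questions for smooth problems whose levels are well-conditioned quadratics on the successive solution sets. Each level multiplies the worst-case cost by a factor of order $\log(1/\epsilon)$. The optimal dimension-free error after $k$ steps is therefore $\exp(-\Theta(k^{1/m}))$ for fixed $m$. Our lower bound constrains the set of reachable points, so it covers every barrier function and step size rule at once.

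## 2 Lexicographic Optimization and Reweighting

Given losses $g_1,\dots,g_m$ on $\mathbb R^D$ in decreasing order of priority, define

$$S_0=\mathbb R^D,\qquad S_j=\arg\min_{\theta\in S_{j-1}}g_j(\theta).$$

The goal is to approach $S_m$. A *reweighting sequence* is any sequence satisfying

$$\theta_{k+1}=\theta_k-\sum_{j=1}^m w_{k,j}\nabla g_j(\theta_k),\qquad w_{k,j}\in\mathbb R. \tag{1}$$

Dynamic barrier gradient descent has this form with $(g_1,g_2)=(g,f)$, and so does its multi-constraint version. Other examples are gradient descent with a varying penalty (Solodov, 2007), multiple-gradient descent (Désidéri, 2012) and gradient surgery (Yu et al., 2020). Momentum and coordinate-wise preconditioning are not covered by (1).

## 3 Main Results

**Assumption 3.1.** For each $j$:

1. $\nabla g_j$ is 1-Lipschitz.
2. The restriction of $g_j$ to $S_{j-1}$ is a convex quadratic, bounded below, whose nonzero Hessian eigenvalues lie in $[1/\kappa,1]$. Hence $S_j$ is affine.
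3. $g_j$ is invariant under translations parallel to $S_j$.
4. $S_m=\{\theta^*\}$, $\|\theta_0-\theta^*\|\le1$ and $\|\nabla g_j(\theta^*)\|\le1$.

Item 3 is automatic for convex $g_j$, because a finite convex function that is constant on a line is constant on every parallel line.

### 3.1 Lower Bounds

**Theorem 3.2.** *There are absolute constants $\kappa,c,C>0$ with the following property. Let $m\ge2$ and $\log(1/\epsilon)\ge Cm^2\log m$. There is a finite-dimensional problem with $C^\infty$ losses satisfying Assumption 3.1 on which every reweighting sequence with $\|\theta_T-\theta^*\|\le\epsilon$ has*

$$T\ \ge\ \left(\frac{c\log(1/\epsilon)}{m}\right)^m. \tag{2}$$

The problem is fixed before the weights are chosen. For fixed $m$, its dimension is polynomial in $\log(1/\epsilon)$. In infinite dimension, one problem serves for all accuracies.

**Corollary 3.3.** *For each $m\ge2$ there are a constant $C_m$ and a problem on $\ell^2$ satisfying Assumption 3.1 such that every reweighting sequence obeys $\|\theta_k-\theta^*\|\ge\exp(-C_mk^{1/m})$ for all $k\ge1$.*

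For $m=2$, Assumption 3.1 gives $\|\theta-\theta^*\|\le2\kappa^2(\|\nabla f+\lambda\nabla g\|+\|\nabla g\|)$ for every $\lambda$. So these bounds also limit the decay of the KKT residuals studied by Gong, Liu and Liu.

Non-convexity is used only to handle very large weights.

**Theorem 3.4.** *In Theorem 3.2, all the losses can be taken convex on the whole space, provided that we consider only sequences with $|w_{k,j}|\le\epsilon^{-1/(20m)}$ for $j\ge2$. The weights $w_{k,1}$ remain unrestricted.*

### 3.2 Matching Upper Bound and the Role of Memory

**Proposition 3.5.** *Fix $m$ and $\kappa$, and let $0<\epsilon\le1/2$. There is a schedule of weights in $\{0,1\}$, of length $O(\log^m(1/\epsilon))$, that reaches $\|\theta-\theta^*\|\le\epsilon$ on every problem satisfying Assumption 3.1.*

Thus (2) is tight up to a factor depending on $m$. The additional logarithms disappear once auxiliary vectors are allowed.

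**Proposition 3.6.** *Fix $m$ and $\kappa$, and let $0<\epsilon\le1/2$. Under Assumption 3.1, a first-order method that stores $O(2^m)$ vectors reaches $\|\theta-\theta^*\|\le\epsilon$ with $O(\log(1/\epsilon))$ gradient evaluations.*

### 3.3 Why the Costs Multiply

For short nonnegative steps, the effect already appears on convex quadratics in $\mathbb R^m$.

**Example 3.7.** Let $g_1=\frac12x_1^2$ and $g_j=\frac12(x_j-x_{j-1})^2+\frac12(1-x_{j-1})^2$ for $j\ge2$. The solution is $0$. Starting from $(1,\dots,1)$, any weights in $[0,1/6]$ need $\Omega(\log^m(1/\epsilon))$ steps to reach accuracy $\epsilon$, for fixed $m$.

Here a step on $g_j$ helps only when $x_{j-1}$ is nearly zero, and that same step pushes $x_{j-1}$ away from zero. Level $j-1$ must therefore be solved again after each useful step on level $j$.

Arbitrary weights offer three ways around this argument, and our construction has one component against each.

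- A negative weight might undo the push. A *drift cell* prevents this, because real factors $1-As$ cannot decrease modulus at $s=\mathrm i$.
- A huge weight on $g_{j-1}$ might cancel the push within the same step. *Probe cells* record the resulting expansion, which has to be repaid by contraction.
- A huge weight on $g_j$ might leave the region where the first argument applies. *Alarm cells* make the return from such a step expensive.

## 4 Related Work

**Dynamic barriers.** Cao et al. (2025) give polynomial discrete-time rates for the two-level method on general smooth non-convex losses. Jia and How (2026) and Varam and Alhajri (2026) use related rules for prioritized objectives. Our bounds concern the best possible rule of the form (1).

**Affine constraints.** For $m=2$ and strongly convex $f$, Salim et al. (2022) show that the complexity of general first-order methods is $\Theta(\log(1/\epsilon))$ at fixed condition numbers. It is attained by storing a dual vector. Proposition 3.6 applies this familiar idea recursively. Proposition 3.5 nests the standard inexact projected gradient method (see Schmidt, Le Roux and Bach, 2011). Our main contribution is the lower bound.

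**Multiple scales.** The closest result is by Kelner et al. (2022). They minimize one objective made of $m$ non-interacting, well-conditioned parts, with overall condition number $\kappa_{\rm glob}$. Their nested step size schedule uses $O(\log^{m-1}(\kappa_{\rm glob})\log(1/\epsilon))$ gradients, and they prove a lower bound of this order for evenly spaced scales. This suggests the exponent $m$ for a *fixed* combination such as $\sum_j\epsilon^{j-1}g_j$. It gives no such bound when the weights can change, since non-interacting losses can then be minimized one after another in $O(m\log(1/\epsilon))$ steps.

Our alarm cells adapt the zero-chain technique of Nesterov (2004) and Carmon et al. (2020).

## 5 Conclusion

Under Assumption 3.1 and for fixed $m$, the optimal reweighting complexity is $\Theta(\log^m(1/\epsilon))$, whereas auxiliary vectors give linear convergence. We have not determined whether (2) holds for globally convex losses with completely unrestricted weights. The sharp dependence on $m$ and $\kappa$ also remains open.

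## 6 Proofs

### 6.1 Proof of Theorem 3.2

*Proof of Theorem 3.2.* Below, $C$ denotes absolute constants. Set

$$d=\left\lfloor\frac{\log(1/(2\epsilon))}{34m}\right\rfloor,\quad K=d^m,\quad N=K+1,\quad n=8d,\quad \gamma=\frac1{16nN^2}.$$

By the hypothesis on $\epsilon$, we may assume that $d\ge\log(1/\epsilon)/(40m)$, that $d$ exceeds any given absolute constant, and that

$$C\,dK^2\le e^{d/2} \tag{3}$$

for any given absolute $C$. In particular $\gamma\ge e^{-d/2}$. Define the scales

$$\mu=e^{-3d},\qquad \eta_j=e^{-34jd},\qquad r_j=e^{-2d}\eta_{j-1},\qquad h_j=e^{-4d}\eta_{j-1},$$

so that $\eta_j=e^{-30d}h_j$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and let $\psi(t)=\int_0^t\chi$.

**1) Variables.** The vector $\theta$ has $m$ blocks. Each block is divided into *cells* $z$, and each cell has a symmetric matrix $\Sigma_z$. The cells of a block are as follows.

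- There is one drift cell $x\in\mathbb R^{n+1}$. Its matrix is $\operatorname{diag}(1+s_t^2)$, where $s_t=1+t/n$ for $0\le t\le n$.
- For each *band* $\nu\in\{1,\dots,n\}$ there are a probe cell $p_\nu\in\mathbb R^N$ and alarm cells $q_{\nu,1},\dots,q_{\nu,N}\in\mathbb R^N$. They share the matrix
$$\Sigma_\nu=\Big(1+\frac{\nu-1/2}{n}\Big)I+\frac{J}{4n},$$
where $J$ is the adjacency matrix of the path on $N$ vertices. Its spectrum lies in $I_\nu=[1+\frac{\nu-1}n,1+\frac\nu n]$.

Write $Q(z)=\frac12z^\top\Sigma_zz$. Then $\frac12\|z\|^2\le Q(z)\le\frac52\|z\|^2$, and $Q(z)\le\|z\|^2$ for probe and alarm cells. A block has $B\le CdK$ cells.

Let $\mathbf e$ be the first basis vector of $\mathbb R^N$. In $\theta_0$, every probe cell of block $j$ equals $r_j\mathbf e$ and all other cells vanish.

**2) Losses.** With $\zeta_0=1$ and $\zeta_t=\psi(\|q_t\|^2)$, let

$$H(q_1,\dots,q_N)=\sum_{t=1}^N(\zeta_{t-1}+\zeta_t)\,\chi(\|q_t\|^2)\,\mathbf e^\top q_t.$$

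Define three functions of block $j$:

$$Q_j=\sum_zQ(z),\qquad \Psi_j=r_j^2\sum_z\psi\big(Q(z)/r_j^2\big),$$

$$F_j=\mu\sum_{t=0}^n\Big(\frac{s_t}2x_t^2-h_jx_t\Big)+h_j^2\sum_{\nu=1}^nH(q_{\nu,1}/h_j,\dots,q_{\nu,N}/h_j).$$

Put $F_0=0$, $X_1=1$, and $X_j=\chi(2Q_{j-1}/\eta_{j-1}^2)$ for $j\ge2$. The losses are

$$g_j=Q_j-(1-X_j)\Psi_j+F_{j-1}. \tag{4}$$

Differentiation gives

$$\begin{gathered}0\le\Psi_j\le2Br_j^2,\qquad \|\nabla\Psi_j\|^2\le CBr_j^2,\qquad\|\nabla^2\Psi_j\|\le C,\\ \|\nabla X_j\|^2+\|\nabla^2X_j\|\le C\eta_{j-1}^{-2}.\end{gathered}\tag{5}$$

The Hessian of $H$ is block tridiagonal with bounded blocks, and $Br_j^2\le\eta_{j-1}^2$. Hence $\|\nabla^2g_j\|\le L$ for an absolute $L\ge5$.

If blocks $1,\dots,j-1$ vanish, then $g_j=Q_j$. By induction, $S_j$ is the subspace on which blocks $1,\dots,j$ vanish, and $\theta^*=0$. The loss $g_j$ does not depend on later blocks. Also $\|\theta_0\|\le1$ and $\|\nabla g_j(0)\|\le1$. Thus the losses $g_j/L$ satisfy Assumption 3.1 with $\kappa=L$. This normalization only rescales the weights, so we work with (4).

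**3) Dynamics of a block.** Consider a reweighting sequence with $\|\theta_T\|\le\epsilon$. We may assume $T\le K$, since otherwise (2) holds.

Call a time $k\le T$ a *visit* at level $j$ if $Q_j(\theta_k)\le\eta_j^2$. At a visit, each cell of block $j$ has norm at most $2\eta_j$. Since $2\epsilon\le\eta_m$, time $T$ is a visit at every level.

Fix $j$, and write $a_k=w_{k,j+1}$, with $a_k=0$ if $j=m$. Only $g_j$ and $g_{j+1}$ depend on block $j$. By (4), each of its cells evolves as

$$z_{k+1}=z_k-\beta\,\Sigma_zz_k-a_k\nabla_zF_j(\theta_k), \tag{6}$$

where the real number $\beta$ may depend on the cell and on $k$. For all cells with $Q(z_k)\le r_j^2$, it takes the common value

$$b_k=X_j(\theta_k)\,w_{k,j}+\xi_ka_k,\qquad \xi_k=\frac{2}{\eta_j^2}\,\chi'\Big(\frac{2Q_j(\theta_k)}{\eta_j^2}\Big)\Psi_{j+1}(\theta_k), \tag{7}$$

with $\xi_k=0$ if $j=m$. By (3) and (5), $|\xi_k|\le1$. Moreover, $\xi_k=0$ unless $k$ is a visit at level $j$. For $j\ge2$, $X_j(\theta_k)=0$ unless $k$ is a visit at level $j-1$.

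For a probe or alarm cell, $\Sigma_z$ is tridiagonal and $\nabla_zF_j\in\operatorname{span}(z,\mathbf e)$. At time $k$, the cell is therefore supported on its first $k+1$ coordinates. Also, $\nabla_{q_t}H=0$ when $t\ge2$ and $q_{t-1}=q_t=0$, so $q_{\nu,t}=0$ at time $k$ for all $t>k$. Thus, at every time $k<K$,

$$\text{each probe and alarm cell has last coordinate }0,\quad\text{and}\quad q_{\nu,N}=0. \tag{8}$$

**4) Size and work.** Define the *size* of a step, and its *work* in band $\nu$, by

$$\omega(b)=\log(1+82|b|),\qquad \ell_\nu(b)=\omega(b)-\log\max\Big\{\gamma,\ \min_{\sigma\in I_\nu}|1-b\sigma|\Big\}.$$

Both are nonnegative. By Lemma 6.1, there is a band $\nu$ for which

$$\Lambda_j:=\sum_{k<T}\ell_\nu(b_k)\le C_*\sum_{k<T}\min(1,|b_k|). \tag{9}$$

Fix this band for level $j$. For a set $E$ of steps, write $\omega(E)=\sum_{k\in E}\omega(b_k)$ and $\ell(E)=\sum_{k\in E}\ell_\nu(b_k)$.

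An *excursion* is an interval $E=[k,k')$ between consecutive visits at level $j$. It is *heavy* if its first step has $|a_k|\ge1/K$. Let $V_j$ be the number of heavy excursions.

Set $R=2e^dh_j$, and note that $R\le\gamma r_j$. Let $u_k$ be the logarithm of $\|p_\nu\|$ at time $k$. Then $u_0\ge\log R$, while $u_k\le\log R-d$ at every visit. Since $F_j$ does not depend on $p_\nu$, Lemma 6.2 gives

$$\begin{aligned}u_{k_1}&\ge\log R-\ell([0,k_1)) &&\text{// } k_1\text{ is the first visit}\\ u_{k'}&\ge u_k+\min\{\omega(E),d\}-\ell(E) &&\text{// } E=[k,k')\text{ is an excursion.}\end{aligned}$$

Adding these inequalities and using $u_T\le\log R-d$, we obtain

$$d+\sum_E\min\{\omega(E),d\}\le\Lambda_j. \tag{10}$$

By Lemma 6.3, every heavy excursion has $\omega(E)\ge d$ or $\ell(E)\ge d$. Each alternative occurs at most $\Lambda_j/d$ times, by (10) and by the definition of $\Lambda_j$ respectively. Since also $\Lambda_j\ge d$,

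$$V_j+1\le3\Lambda_j/d. \tag{11}$$

**5) Combining the levels.** By (9), $\Lambda_1\le C_*T$. Every visit before $T$ starts an excursion. The first steps of the excursions that are not heavy have $\sum|a_k|\le1$. Hence, for $j\ge2$,

$$\begin{aligned}\Lambda_j&\le C_*\big[(V_{j-1}+1)+(V_j+1)\big] &&\text{// by (7) and (9)}\\ &\le\frac{3C_*}{d}(\Lambda_{j-1}+\Lambda_j). &&\text{// by (11)}\end{aligned}\tag{12}$$

As $d\ge6C_*$, this gives $\Lambda_j\le(6C_*/d)\Lambda_{j-1}$. Therefore

$$d\le\Lambda_m\le(6C_*/d)^{m-1}C_*T,$$

so $T\ge(d/(6C_*))^m$. This proves (2). $\square$

**Lemma 6.1.** *There is an absolute $C_*\ge1$ such that $\frac1n\sum_\nu\ell_\nu(b)\le C_*\min(1,|b|)$ for all real $b$.*

*Proof.* If $|b|\le1/4$, then $\ell_\nu(b)\le82|b|-\log(1-2|b|)\le86|b|$. If $|b|\ge2$, then $\ell_\nu(b)\le\log\frac{1+82|b|}{|b|-1}\le\log165$.

In the remaining case, $\omega(b)\le\log165$ and $|1-b\sigma|\ge|\sigma-1/b|/4$. At most three intervals $I_\nu$ are at distance less than $1/n$ from $1/b$. For each integer $t\ge1$, at most two are at a distance in $[t/n,(t+1)/n)$. Thus

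$$\sum_\nu\ell_\nu(b)\le n\log660+3\log(1/\gamma)+2\sum_{t=1}^n\log(n/t)\le Cn.\qquad\square$$

**Lemma 6.2.** *Let $z$ be a probe or alarm cell of the chosen band in block $j$. If $\nabla_zF_j=0$ at all times in an interval $E=[k,k')\subseteq[0,T)$, then*

$$\|z_{k'}\|\ge e^{-\ell(E)}\min\{e^{\omega(E)}\|z_k\|,\ R\}.$$

*Proof.* We first show that every $v\in\mathbb R^N$ with $v_N=0$ satisfies

$$\|v-\beta\Sigma_\nu v\|\ge\gamma\|v\|\qquad\text{for all real }\beta. \tag{13}$$

Let $y=(J-\lambda I)v$ with $|\lambda|\le2$. Solving backwards from $v_N=0$ gives $v_t=\sum_{l>t}U_{l-t-1}(\lambda/2)\,y_l$, where the $U_l$ are Chebyshev polynomials of the second kind. Since $|U_l|\le l+1$ on $[-1,1]$, we get $\|v\|\le N^2\|y\|$.

This bound extends to $|\lambda|>2$, because the spectrum of $J$ lies in $[-2,2]$, so $\|(J-\lambda I)v\|$ grows as $\lambda$ moves away from that interval. For $|\beta|\ge1/4$, write $I-\beta\Sigma_\nu=-\frac\beta{4n}(J-\lambda I)$ with real $\lambda$ to obtain (13). For $|\beta|<1/4$, the left side of (13) is at least $\|v\|/2$.

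Now consider one step $l\in E$. By (8), inequality (13) applies to the cell. If $Q(z_l)\le r_j^2$, then $\beta=b_l$, so $\|z_{l+1}\|\ge e^{\omega(b_l)-\ell_\nu(b_l)}\|z_l\|$. Otherwise $\|z_l\|>r_j$, so $\|z_{l+1}\|\ge\gamma r_j\ge R$. This proves the claim for one step. Induction gives the general case, since size and work are nonnegative. $\square$

**Lemma 6.3.** *A heavy excursion $E=[k,k')$ with $\omega(E)<d$ has $\ell(E)\ge d$.*

*Proof.* We drop the index $j$ from $r_j$, $h_j$ and $\eta_j$.

*Case 1: $|a_l|>e^{2d}$ for some $l\in E$.* Let $q_1,\dots,q_N$ be the alarm cells of the chosen band at time $l$, divided by $h$. Let $t$ be the smallest index such that $\|q_{t'}\|\le1$ for all $t'\ge t$. By (8), $t\le N$, and by minimality $\zeta_{t-1}\ge1$. With $y_t=\mathbf e^\top q_t$ and $y_{N+1}=0$,

$$\mathbf e^\top\nabla_{q_t}H=\zeta_{t-1}+\|q_t\|^2+2y_t^2+2y_ty_{t+1}\ \ge\ 1+3y_t^2-2|y_t|\ \ge\ \frac23.$$

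The cell $z=q_{\nu,t}$ has $\|z_l\|\le h\le r$, so $\beta=b_l$ in (6). Since $1+2|b_l|\le e^d$,

$$\|z_{l+1}\|\ge\tfrac23e^{2d}h-e^dh\ge R.$$

Let $l'$ be the first later time at which $\|z\|\le2h$. We have $l'\le k'$ because $k'$ is a visit. On $[l+1,l')$, the cutoffs in $H$ give $\nabla_zF_j=0$. Lemma 6.2 yields $2h\ge e^{-\ell(E)}R$, that is, $\ell(E)\ge d$.

*Case 2: $|a_l|\le e^{2d}$ for all $l\in E$.* We show that this case is impossible. Put $A_l=\mu a_l$, so that $\sum_{l\in E}|A_l|\le Ke^{-d}\le1/9$. Define polynomials by $\Pi_k=1$, $Y_k=0$ and

$$M_l(s)=1-A_ls-b_l(1+s^2),\qquad\Pi_{l+1}=M_l\Pi_l,\qquad Y_{l+1}=M_lY_l+A_l.$$

On the complex disc $|s|\le9$ we have $|M_l(s)|\le e^{9|A_l|+\omega(b_l)}$. Hence, on this disc,

$$|\Pi_l|\le3e^d,\qquad|Y_l|\le e^d,\qquad k\le l\le k'. \tag{14}$$

As long as the drift cell has satisfied $Q(x)\le r^2$ at the earlier times of $E$, equation (6) shows that its coordinates at time $l$ are

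$$x_{l,t}=\Pi_l(s_t)\,x_{k,t}+hY_l(s_t). \tag{15}$$

In turn, (14) and (15) give $|x_{l,t}|\le6e^d\eta+e^dh\le2e^dh$, so $Q(x_l)\le10(n+1)e^{-2d}r^2\le r^2$. By induction, (15) holds up to $l=k'$.

Write $Y=Y_{k'}$. Both $k$ and $k'$ are visits, so $|Y(s_t)|\le8e^d\eta/h=8e^{-29d}$ for every $t$. Lemma 6.4 then gives

$$|Y(\mathrm i)|\le8\cdot13^{8d}e^{-29d}+3^{-8d}e^d<e^{-7d}. \tag{16}$$

On the other hand, $M_l(\mathrm i)=1-\mathrm iA_l$, and so $1-\mathrm iY(\mathrm i)=\prod_{l\in E}(1-\mathrm iA_l)$. Therefore

$$\begin{aligned}|Y(\mathrm i)|&\ge\sqrt{1+A_k^2}-1 &&\text{// every factor has modulus at least }1\\ &\ge\frac{e^{-6d}}{3K^2}\ \ge\ e^{-7d}. &&\text{// } E\text{ is heavy, and (3)}\end{aligned}$$

This contradicts (16). $\square$

**Lemma 6.4.** *Every polynomial $Y$, of any degree, satisfies*

$$|Y(\mathrm i)|\le13^n\max_t|Y(s_t)|+3^{-n}\max_{|s|=9}|Y(s)|.$$

*Proof.* Interpolate $Y$ at $s_0,\dots,s_n$. Since $|\mathrm i-s_t|\le\sqrt5$, the moduli of the Lagrange basis polynomials at $\mathrm i$ sum to at most

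$$\sum_{t=0}^n\frac{5^{n/2}n^n}{t!\,(n-t)!}=\frac{(2\sqrt5\,n)^n}{n!}\le(2\sqrt5\,e)^n\le13^n.$$

Let $\Omega(s)=\prod_t(s-s_t)$. By the residue theorem (Hermite's formula), the interpolation error at $\mathrm i$ is

$$\frac1{2\pi\mathrm i}\oint_{|s|=9}\frac{\Omega(\mathrm i)\,Y(s)}{\Omega(s)\,(s-\mathrm i)}\,ds.$$

Its modulus is at most $\frac98(\sqrt5/7)^{n+1}\max_{|s|=9}|Y|\le3^{-n}\max_{|s|=9}|Y|$. $\square$

### 6.2 Proof of Corollary 3.3

*Proof of Corollary 3.3.* For each integer $i\ge i_0:=\lceil Cm^2\log m\rceil$, take the problem of Theorem 3.2 with $\epsilon=e^{-i}$. It has $\theta^*=0$ and $g_j(0)=0$. Replace $g_j$ by $4^{-i}g_j(2^i\,\cdot)$ and $\theta_0$ by $2^{-i}\theta_0$, and add these problems on orthogonal subspaces of $\ell^2$.

The $i$-th summand at $u$ is at most $2^{-i}\|u\|+\|u\|^2/2$ in magnitude. So the sums converge, and they inherit Assumption 3.1.

Each component of a reweighting sequence is a reweighting sequence for its own problem. Given $k$, choose $i=\max\{i_0,\lfloor mk^{1/m}/c\rfloor+1\}$. Then $k<(ci/m)^m$, so the $i$-th component of $\theta_k$ has norm greater than $(2e)^{-i}$. $\square$

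### 6.3 Proof of Theorem 3.4

*Proof of Theorem 3.4.* Delete the terms involving $H$ from every $F_j$, and add $\mu Q_{j-1}$ to $g_j$ for $j\ge2$. Assumption 3.1 is verified as before.

The loss $g_1=Q_1$ is convex. Let $j\ge2$. Since $\chi\le1$ and $\chi'\le0$, the Hessian of $g_j$ within block $j$ is at least $X_jI$. For a direction with components $u$ in block $j-1$ and $v$ in block $j$, the second derivative of $g_j$ is thus at least

$$X_j\|v\|^2+\big(\mu-\Psi_j\|\nabla^2X_j\|\big)\|u\|^2-2\|\nabla X_j\|\,\|\nabla\Psi_j\|\,\|u\|\,\|v\|.$$

The function $X_j$ is nonnegative and its Hessian is bounded as in (5), so $\|\nabla X_j\|^2\le CX_j/\eta_{j-1}^2$. By Young's inequality and (5), the display is at least $(e^{-3d}-CBe^{-4d})\|u\|^2\ge0$. Hence $g_j$ is convex.

In (6) and (7), the new term adds $\mu a_k$ to $\beta$ and to $b_k$. The restriction on the weights gives $|a_k|\le e^{2d}$, so $\sum_k\mu|a_k|\le1$. This adds at most $1$ inside the bracket in (12), which changes only the constants.

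Case 1 of Lemma 6.3, the only step that needs the presence of $H$, can no longer occur. The rest of the proof is unchanged. $\square$

### 6.4 Proof of Proposition 3.5

*Proof of Proposition 3.5.* Translate so that $\theta^*=0$, and let $P_j$ be the orthogonal projection onto $S_j$. On $S_{j-1}$, define $G_ju=P_{j-1}(u-\nabla g_j(u))$. By Assumption 3.1, this map is linear and nonexpansive, and

$$\|G_ju-P_ju\|\le(1-1/\kappa)\|u-P_ju\|,\quad \|G_ju-u\|\le\|u-P_ju\|,\quad P_jG_ju=P_ju. \tag{17}$$

We claim that, for $\rho\ge1$ and $0<\delta\le1/2$, some schedule of length $O(\log^j(\rho/\delta))$ maps every $\theta$ with $\|\theta\|\le\rho$ to within $\delta$ of $P_j\theta$. For $j=0$, the empty schedule works.

For $j\ge1$, let $n=\lceil\kappa\log(2\rho/\delta)\rceil$ and $\delta'=\delta/(4n+4)$. Run the schedule for $(j-1,5\rho,\delta')$. Then repeat $n$ times a unit gradient step on $g_j$ followed by that same schedule. Let $\theta^{(t)}$ be the point after $t$ repetitions. By smoothness and nonexpansiveness, induction gives

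$$\|\theta^{(t)}-P_{j-1}\theta^{(t)}\|\le\delta',\qquad \|P_{j-1}\theta^{(t)}-G_j^tP_{j-1}\theta\|\le(2t+1)\delta'.$$

These bounds imply $\|\theta^{(t)}\|\le\rho+1$. The next gradient step therefore ends at norm at most $2\rho+3\le5\rho$, as the inner schedule requires.

By (17), $\|\theta^{(n)}-P_j\theta\|\le(2n+2)\delta'+\rho e^{-n/\kappa}\le\delta$. The length is $O(n\log^{j-1}(\rho/\delta'))=O(\log^j(\rho/\delta))$. Take $j=m$, $\rho=1$ and $\delta=\epsilon$. $\square$

### 6.5 Proof of Proposition 3.6

*Proof of Proposition 3.6.* Keep the notation of Section 6.4. Constants may now depend on $m$ and $\kappa$. For each $j$ we construct a routine acting on $(\theta,\alpha)$, where $\alpha$ is a list of $2^j-1$ vectors, initially zero. We also construct a potential $\Phi_j(\theta,\alpha)\ge\|\theta-P_j\theta\|$ such that:

- $\Phi_j$ is $O(1)$-Lipschitz in $\theta$, and $\Phi_j(\theta^*,0)=O(1)$.
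- One call uses $O(1)$ gradients, preserves $P_j\theta$, and at least halves $\Phi_j$.

Calling routine $m$ repeatedly then proves the proposition. For $j=0$, take $\Phi_0=0$ and do nothing.

For $j\ge1$, let $\alpha=(\alpha',\alpha'',v)$ with $v\perp S_{j-1}$, and write $y=\theta-\nabla g_j(\theta)+v$. Set $\Phi_j=\Delta+\Gamma$, where

$$\Delta=\|P_{j-1}\theta-P_j\theta\|,\qquad\Gamma=\Phi_{j-1}(\theta,\alpha')+\Phi_{j-1}(y,\alpha'').$$

The lower bound on $\Phi_j$ and the first property follow by induction. A *round* has three stages:

1. Call routine $j-1$ on $(\theta,\alpha')$ a total of $n$ times.
2. Recompute $y$, call routine $j-1$ on $(y,\alpha'')$ a total of $n$ times, and add the displacement of $y$ to $v$.
3. Set $\theta\leftarrow y$.

Stage 2 keeps $v\perp S_{j-1}$. Item 3 of Assumption 3.1 gives $\nabla g_j\perp S_j$, so the round preserves $P_j\theta$.

Stage 1 preserves $u=P_{j-1}\theta$ and moves $\theta$ by at most $2\Gamma$. After stage 2, both inner potentials are therefore at most $\delta=C2^{-n}\Gamma$. At that point $\|\theta-u\|\le\delta$, $\|P_{j-1}y-G_ju\|\le\delta$ and $\|y-P_{j-1}y\|\le\delta$. By (17), stage 3 moves $\theta$ by at most $\Delta+3\delta$. The new values satisfy

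$$\Delta^+\le(1-1/\kappa)\Delta+\delta,\qquad\Gamma^+\le C'(\Delta+\delta),$$

with $C,C'$ independent of $n$. For a sufficiently large constant $n$, each round contracts $\Delta+\Gamma/(2\kappa C')$ by the factor $1-1/(2\kappa)$. A constant number of rounds therefore halves $\Phi_j$, and these rounds form routine $j$. $\square$

### 6.6 Details of Example 3.7

With $x_0=x_{m+1}=w_{m+1}=0$, one step reads

$$x_j^+=(1-w_j-2w_{j+1})x_j+w_jx_{j-1}+w_{j+1}(1+x_{j+1}).$$

The cube $[0,1]^m$ is invariant, and $x_j^+\ge\max\{x_j/2,\ w_jx_{j-1},\ w_{j+1}\}$. If $x_j\le1/2$, then also $x_j^+\ge(1-w_j)x_j\ge e^{-2w_j}x_j$.

Let $T_j(s)$ be the least number of steps in which $x_j$ can pass from at least $e^{-s}$ to at most $e^{-3s}$, over all starting points in the cube. Clearly $T_1(s)\ge s$.

Let $j\ge2$ and $s\ge5$, and consider such a passage with at most $e^{s/2}$ steps. Just after the last time that $x_j>e^{-2s}$, we have $x_j\ge e^{-2s}/2$. The remaining steps therefore satisfy $\sum w_j\ge(s-\log2)/2$. Those with $w_j<e^{-s/2}$ contribute at most $1$, so at least $s+1$ of them have $w_j\ge e^{-s/2}$.

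Just before each of these steps $x_{j-1}\le e^{-3s/2}$, and just after it $x_{j-1}\ge e^{-s/2}$. Hence

$$T_j(s)\ge\min\{e^{s/2},\ s\,T_{j-1}(s/2)\}.$$

By induction $T_m(s)=\Omega(s^m)$. Take $s=\frac13\log(1/\epsilon)$. $\square$

## References

- J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.
- C. Gong, X. Liu and Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. *NeurIPS*, 2021.
- Y. Jia and J. P. How. Steering generative robot policies with lexicographic preferences. arXiv:2609.15014, 2026.
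- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022. arXiv:2111.03137.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022. arXiv:2102.11079.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- M. Solodov. An explicit descent method for bilevel convex optimization. *Journal of Convex Analysis*, 2007.
- D. Varam and M. I. Alhajri. Not all objectives are born equal: priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.
- T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman and C. Finn. Gradient surgery for multi-task learning. *NeurIPS*, 2020.
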